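\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ef}{\mathcal{E}^f}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dg}{(\mathrm{D}_g)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Bubble-free solutions of DRBSDEs and Dynkin games]{Doubly reflected BSDEs with pathwise integrable Lipschitz coefficients: Bubble-free solutions and generalized Dynkin games}
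\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 60H10, 60G40. Secondary: 91A15, 91G20.}
\keywords{Doubly reflected BSDE, stochastic Lipschitz driver, strict local martingale, American game option, Dynkin game}

\begin{abstract}
We study doubly reflected BSDEs driven by a Brownian motion and finitely many inhomogeneous Poisson processes, when the stochastic Lipschitz coefficients of the driver are only pathwise integrable. We assume the usual monotonicity in the jump variable, a semimartingale between the barriers, and a bound on the deflated first moments of the data. No exponential weight or uniform integrability is imposed, and the equation may have a continuum of bounded solutions. We single out the bubble-free solutions and prove that a largest and a smallest one exist. They coincide when the driver is star-shaped, in particular convex, concave or positively homogeneous, and also when the lower barrier is nonnegative. An example shows that they can differ in general. Without these two extra conditions, we prove comparison and Lipschitz stability for the extremal solutions. We also show that the largest one is both the superhedging price of the American game option and the value of the generalized Dynkin game under the superhedging evaluation.
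\end{abstract}

\maketitle

\section{Introduction}

Doubly reflected backward stochastic differential equations (DRBSDEs, for short) describe the values of stopping games and the prices of the game options of Kifer \cite{Kifer}. Given a Brownian motion $B$, compensated Poisson processes $\widetilde N^1,\dots,\widetilde N^d$, a terminal value $\xi$, a driver $f$ and barriers $L\le U$, one looks for $(Y,Z,V,K^+,K^-)$ such that
\begin{equation}\label{DR}
\left\{
\begin{aligned}
\text{(i)}\quad &Y_t=\xi+\int_t^T f(s,Y_{s-},Z_s,V_s)\,ds+(K^+_T-K^+_t)-(K^-_T-K^-_t)\\
&\qquad\quad-\int_t^T Z_s\,dB_s-\sum_{k=1}^d\int_t^T V^k_s\,d\widetilde N^k_s,\qquad t\in[0,T];\\
\text{(ii)}\quad &L_t\le Y_t\le U_t,\qquad t\in[0,T];\\
\text{(iii)}\quad &dK^+\text{ is carried by }\{Y_-=L_-\},\text{ and }dK^-\text{ by }\{Y_-=U_-\}.
\end{aligned}
\right.
\end{equation}
The Brownian case is due to Cvitani\'c and Karatzas \cite{CK}. Completely separated barriers were treated by Hamad\`ene and Hassani \cite{HH} and, with jumps, by Hamad\`ene and Wang \cite{HW}. For Lipschitz drivers that are monotone in the jump variable, Dumitrescu, Quenez and Sulem \cite{DQS} identified $Y$ as the value of a Dynkin game under the nonlinear expectation $\Ef$.

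In a market model, the Lipschitz coefficients of $f$ are interest rates and market prices of risk, which are seldom bounded. El Karoui and Huang \cite{EKH} therefore allowed them to be processes, and worked in spaces weighted by $e^{\beta A}$, where $A$ accumulates these coefficients. This approach was extended to two barriers by Marzougue and El Otmani \cite{ME}. Elmansouri and Hdhiri \cite{EH}, whose paper is our starting point, develop it for inhomogeneous simple L\'evy processes. Their existence theorem asks for square integrability against $e^{\beta A}$ with $\beta$ large. Their comparison theorem and both of their applications ask, in addition, that $A_T$ be bounded.

For equations without reflection, Briand and Confortola \cite{BC} use a BMO condition instead. The recent works \cite{LF,ZLHF,ZZF} admit coefficients without moments, but keep an exponential weight on the data. For the claim $\xi=1$ and a driver that depends only on $z$, such a weight is again an exponential moment of the coefficient. This is a real restriction: $\E\exp(\beta\int_0^TB_s^2\,ds)$ is infinite as soon as $T\sqrt{2\beta}\ge\pi/2$.

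We ask what remains of the theory under the sole condition $A_T<\infty$ a.s. The difficulty is that deflators may then be strict local martingales. Solutions can be constructed without integrability assumptions, as Essaky and Hassani \cite{EsH} do in the Brownian case, but strict local martingales destroy uniqueness; see Xing \cite{Xing}. Nor can a function space that depends only on the coefficients select the right solution. In Example \ref{ex1}, the constant $1$ solves two equations with the same terminal value and the same Lipschitz coefficient. It is the hedging price for one of them, and it overprices the claim for the other.

We replace the function space by an order condition. A solution is \emph{bubble-free} if, on every stochastic interval, it cannot be undercut by a supersolution that stays above $L$ and $0$, nor overshot by a subsolution that stays below $U$ and $0$. We assume that $f$ is monotone in the jump variable, that some semimartingale lies between the barriers, and that the deflated first moments of the data are bounded. The last condition is necessary for solvability in the sense of Remark \ref{rem:hyp}(1). Our results are the following.
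\begin{itemize}
\item There are a largest and a smallest bubble-free solution. If $f$ is star-shaped, or if $L\ge0$, there is exactly one (Theorem \ref{main}). The star-shaped class contains all convex, concave and positively homogeneous drivers. Without any such condition, uniqueness can fail for bounded data (Example \ref{ex2}).
\item The extremal bubble-free solutions obey a comparison principle and depend on the data in a Lipschitz way (Theorem \ref{thm:comp}).
\item The evaluation $\Ef$ extends, by superhedging, to this setting. The generalized Dynkin game has a value and explicit $\eps$-saddle points. Its value is the largest bubble-free solution, which is also the superhedging price of the game option (Proposition \ref{prop:perron} and Theorem \ref{thm:game}). This does not require $f$ to be star-shaped.
\end{itemize}
Under our assumptions, a solution in the weighted space of \cite{EH} with $\beta\ge2$ is the unique bubble-free solution. Unlike the existence theorem of \cite{EH}, however, all our results use monotonicity in the jump variable.

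Several earlier ideas enter the paper. For nonnegative claims in linear markets, selecting the minimal solution is classical; see Cox and Hobson \cite{CH} and, for American options, Bayraktar, Kardaras and Xing \cite{BKX}. Minimal supersolutions of BSDEs are studied in \cite{Peng,DHK}, and a stochastic Perron method for Dynkin games in \cite{BS}. The main issue here is the case of signed data and a nonlinear driver, where the right solution need be neither minimal nor maximal. In the spirit of F\"ollmer's exit measure \cite{Fo}, one may think of the mass lost by a deflator as a play that never ends and pays zero. Our uniqueness theorem is then an analogue of the existence of a value in Everett's recursive games \cite{Ev,Se}, although no result on such games is used. Its proof compares $Y$ with $pY'$ for $p$ near $1$, as in Briand and Hu \cite{BH}, and does so near an exposed point of the joint range of the two solutions.

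Section \ref{sec2} sets up the framework. Section \ref{sec3} contains the existence and uniqueness results and two examples. Section \ref{sec4} proves the comparison principle, and Section \ref{sec5} treats game options and Dynkin games.

\section{Preliminaries and assumptions}\label{sec2}

Fix $T>0$. Let $B$ be an $m$-dimensional Brownian motion and let $N^1,\dots,N^d$ be Poisson processes, all independent. The intensities $\lambda^k$ are deterministic, positive and integrable on $[0,T]$, and $\widetilde N^k=N^k-\int_0^\cdot\lambda^k_s\,ds$. The case $d=0$ is allowed. Let $(\F_t)$ be the augmented natural filtration. Every local martingale can be written as $M_0+\int Z\,dB+\int V\,d\widetilde N$, where $V\,d\widetilde N=\sum_kV^k\,d\widetilde N^k$ and $\int_0^T(|Z|^2+\sum_k\lambda^k|V^k|)\,dt<\infty$ a.s.; see \cite[Ch.~III]{JS}. A predictable process of finite variation has no common jump with any $N^k$.

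We write $\T_S^\rho$ for the set of stopping times between the stopping times $S\le\rho\le T$, and RCLL for right-continuous with left limits. Points of $\mathbb R\times\mathbb R^m\times\mathbb R^d$ are denoted by $x=(y,z,v)$, and $(e_k)$ is the canonical basis of $\mathbb R^d$. A \emph{driver} is a real function $f(t,\omega,x)$ that is jointly predictable in $(t,\omega)$ and Borel in $x$.

The Lipschitz coefficients are encoded in a driver $g$, called the \emph{modulus}. The following condition is in force throughout.
\begin{itemize}
\item[\textbf{(H1)}] The map $x\mapsto g(t,x)$ is sublinear, $g(t,0,0,-e_k)\le\lambda^k_t$ and $g(t,0,0,e_k)\ge0$. With
\[
\kappa_t=\max_{|y|\le1}|g(t,y,0,0)|,\qquad \theta_t=\max_{|z|\le1}|g(t,0,z,0)|,\qquad \mu^k_t=\lambda^k_t+g(t,0,0,e_k),
\]
the process $A_t=\int_0^t(\kappa_s+\theta_s^2+\sum_k\mu^k_s)\,ds$ satisfies $A_T<\infty$ a.s.
\end{itemize}
The first inequality is the monotonicity condition in the jump variable. The second can be arranged by adding $\sum_k\lambda^kv_k^+$ to $g$. Sublinearity gives $|g(t,x)|\le\kappa_t|y|+\theta_t|z|+\sum_k\mu^k_t|v_k|$.

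Let $\Pi$ be the set of predictable processes $\pi=(a,b,c)$ such that
\[
\pi_t[x]:=a_ty+b_t\cdot z+\sum_k\lambda^k_tc^k_tv_k\le g(t,x)\qquad\text{for all }x.
\]
For $\pi\in\Pi$ we have $|a|\le\kappa$, $|b|\le\theta$ and $0\le\lambda^k(1+c^k)\le\mu^k$. The set $\Pi$ is convex and stable under pasting on predictable sets. For every predictable process $(x_t)$, a measurable selection of subgradients gives $\pi\in\Pi$ with $\pi_t[x_t]=g(t,x_t)$. Averaging the selections for $x=(0,0,e_k)$, $k\le d$, we obtain $\pi^\circ\in\Pi$ with
\begin{equation}\label{pi0}
\lambda^k(1+c^{\circ,k})\ge\mu^k/d>0 .
\end{equation}
If $d=0$, let $\pi^\circ$ be any element of $\Pi$.

The \emph{deflator} $\Gamma^\pi_{S,\cdot}$ is the solution of
\[
d\Gamma_t=\Gamma_{t-}\big(a_t\,dt+b_t\,dB_t+c_t\,d\widetilde N_t\big),\qquad\Gamma_S=1,
\]
and $\Gamma^\pi=\Gamma^\pi_{0,\cdot}$. Deflators are nonnegative. If all $c^k>-1$, their paths are bounded away from zero.

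\begin{definition}
A nonnegative process $D$ on $[S,\rho]$ is \emph{of class $\Dg$} if, for each fixed $\pi\in\Pi$, the family $\{\Gamma^\pi_\nu D_\nu:\nu\in\T_S^\rho\}$ is uniformly integrable.

An \emph{$f$-supersolution} on $[S,\rho]$ is an adapted RCLL process $X$ such that
\[
dX_t=-f(t,X_{t-},Z_t,V_t)\,dt-dC_t+Z_t\,dB_t+V_t\,d\widetilde N_t\quad\text{on }(S,\rho],
\]
where $C$ is adapted, RCLL and nondecreasing, and $(Z,V)$ is predictable with
\begin{equation}\label{int}
\int_S^\rho\Big(|Z_t|^2+\sum_k\mu^k_t|V^k_t|\Big)dt<\infty\quad\text{a.s.}
\end{equation}
We write $\mathbf X=(X_-,Z,V)$. For an \emph{$f$-subsolution}, $C$ is nonincreasing. A supersolution is \emph{admissible} if $X^-$ is of class $\Dg$.
\end{definition}

Suppose that $dD=-\psi\,dt+dC+Z\,dB+V\,d\widetilde N$, where $C$ is adapted and of finite variation and \eqref{int} holds. Integration by parts gives
\begin{equation}\label{prod}
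d(\Gamma^\pi D)=\Gamma^\pi_-\big(\pi[D_-,Z,V]-\psi\big)\,dt+\Gamma^\pi\,dC+dM,
\end{equation}
where $M$ is a local martingale.

The next two lemmas are of a classical type; compare \cite{LM} and \cite{EKQ}, respectively.

\begin{lemma}\label{lem:exp}
Let $\Theta\ge0$ satisfy $d\Theta=\Theta_-(a'\,dt+b'\,dB+\sum_kc'^k\,dN^k)$ on $(S,\rho]$, with predictable coefficients. If $\E\Theta_S<\infty$ and $\int_S^\rho(|a'|+|b'|^2+\sum_k\lambda^k|c'^k|)\,dt$ is bounded, then $\E\sup_{[S,\rho]}\Theta<\infty$.
\end{lemma}

\begin{proof}
Splitting $[S,\rho]$ into a bounded number of stochastic intervals, we may assume that the integral is at most a given $\delta>0$. Stop $\Theta$ when it reaches $[j,\infty)$, and let $\Theta^*$ be its supremum. By Davis' inequality,
\[
\E\Theta^*\le\E\Theta_S+(\delta+c_0\sqrt\delta)\,\E[\Theta^*\wedge j],
\]
where $c_0$ is universal. For small $\delta$ this gives $\E\Theta^*\le2\E\Theta_S$. Let $j\to\infty$.
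\end{proof}

For an adapted RCLL process $G\ge0$ and a predictable process $\phi\ge0$, set
\[
\Lambda^{G,\phi}(S)=\esssup_{\pi\in\Pi,\ \nu\in\T_S^T}\E^{\F_S}\Big[\Gamma^\pi_{S,\nu}G_\nu+\int_S^\nu\Gamma^\pi_{S,t}\phi_t\,dt\Big],\qquad \|G,\phi\|_g=\Lambda^{G,\phi}(0).
\]
The family under the essential supremum is directed upwards, because pairs $(\pi,\nu)$ can be pasted on $\F_S$-events. If $\|G,\phi\|_g<\infty$, the choice $\pi=\pi^\circ$ shows that $\int_0^T\phi\,dt<\infty$ a.s.

\begin{lemma}\label{lem:env}
\begin{enumerate}
\item[(a)] If $H\ge G$ is a $(g+\phi)$-supersolution on $[0,T]$, then $\Gamma^\pi H+\int_0^\cdot\Gamma^\pi\phi\,dt$ is a supermartingale for every $\pi\in\Pi$. In particular, $\|G,\phi\|_g\le H_0$.
\item[(b)] If $\|G,\phi\|_g<\infty$, there is a $(g+\phi)$-supersolution $H\ge G$ with $H_S\le\Lambda^{G,\phi}(S)$ for all $S\in\T_0^T$.
\item[(c)] In that case there is also a $(g+\phi)$-supersolution $R\ge G$ whose nondecreasing part is absolutely continuous, and such that $\inf_tR_t>0$ a.s.
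\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{prod} and Fatou's lemma.

(b) Write $\Lambda=\Lambda^{G,\phi}$. Monotone convergence and concatenation give, for $S\le S'$ and $\pi\in\Pi$,
\begin{equation}\label{supsys}
\E^{\F_S}\Big[\Gamma^\pi_{S,S'}\Lambda(S')+\int_S^{S'}\Gamma^\pi_{S,t}\phi_t\,dt\Big]\le\Lambda(S).
\end{equation}
Take $\pi=\pi^\circ$. By the regularization theorem for supermartingales, the right limits of $\Lambda(t)$ along the rationals, together with $H_T=G_T$, define an adapted RCLL process $H$. We have $H\ge G$ by right-continuity. Approximating $S$ strictly from the right by discrete stopping times and using Fatou's lemma in \eqref{supsys}, we get $H_S\le\Lambda(S)$. For every $\pi$, the process $\Gamma^\pi H+\int\Gamma^\pi\phi\,dt$ is the right regularization of a supermartingale, hence a supermartingale.

Apply the Doob--Meyer decomposition and the representation property to $\Gamma^{\pi^\circ}H$, and divide by $\Gamma^{\pi^\circ}$. This gives $dH=dF+Z\,dB+\sum_kV^k\,dN^k$, with $F$ predictable and of finite variation. The integrand of $\widetilde N^k$ in $\Gamma^{\pi^\circ}H$ is $\Gamma^{\pi^\circ}_-((1+c^{\circ,k})V^k+c^{\circ,k}H_-)$, and it is $\lambda^kdt$-integrable. Hence \eqref{pi0} implies \eqref{int}. Changing $F$, we may replace $dN^k$ by $d\widetilde N^k$.

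If all $c^k>-1$, then \eqref{prod} and the supermartingale property give $dF+(\pi[\mathbf H]+\phi)\,dt\le0$. Choose $\pi^*$ with $\pi^*[\mathbf H]=g(\cdot,\mathbf H)$, take $\pi=(1-\eps)\pi^*+\eps\pi^\circ$, and let $\eps\downarrow0$. We find that $H$ is a $(g+\phi)$-supersolution.

(c) Let $C$ be the nondecreasing part of $H$, and let $O$ solve $dO=-\kappa O\,dt+dC$ with $O_0=1$. Then $O\ge e^{-A_T}$. Since $g(t,H_-+O_-,Z,V)\le g(t,\mathbf H)+\kappa O_-$, the process $R=H+O$ has the required properties.
\end{proof}

\section{Doubly reflected BSDEs: Existence and uniqueness results}\label{sec3}

\subsection{Presentation}
We adopt the convention $L_T=U_T=\xi$, which does not affect \eqref{DR}. Our conditions on the data are the following.
\begin{itemize}
\item[\textbf{(H2)}] The driver satisfies $f(t,x)-f(t,x')\le g(t,x-x')$ for all $x,x'$, and $|f(t,0)|\le\phi_t$ for a predictable process $\phi$.
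\item[\textbf{(H3)}] The barriers are adapted RCLL processes with values in $[-\infty,+\infty]$, and $L\le J\le U$ for some real semimartingale $J$.
\item[\textbf{(H4)}] $\|G,\phi\|_g<\infty$, where $G=L^+\vee U^-$.
\end{itemize}
Equations with one barrier or none are included, by taking barriers that are infinite before $T$. The next condition is used only where it is mentioned.
\begin{itemize}
\item[\textbf{(H5)}] The driver is \emph{star-shaped}: for $I=[\frac12,1]$ or for $I=[1,2]$,
\[
f(t,px)\le pf(t,x)+|1-p|\,\phi_t\qquad\text{for all }(t,\omega,x)\text{ and all }p\in I.
\]
\end{itemize}
Convex drivers satisfy (H5) with the first interval, concave drivers with the second, and positively homogeneous drivers with both. It also holds for Isaacs Hamiltonians $\inf_i\sup_j(\pi^{ij}[x]+\ell^{ij})$ whose running rewards are all at most $\phi$, or all at least $-\phi$. Star-shaped drivers appear in the theory of risk measures \cite{LRZ}.

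From now on, sub- and supersolutions refer to $f$ unless another driver is named.

\begin{definition}\label{def:sol}
A \emph{solution} is a quintuple satisfying \eqref{DR}, where $Y$ is adapted and RCLL, $(Z,V)$ is predictable and satisfies \eqref{int} on $[0,T]$, and $K^\pm$ are predictable, RCLL, nondecreasing and null at $0$.
\begin{itemize}
\item It has \emph{no positive bubble} if, for all stopping times $S\le\rho$, every supersolution $X$ on $[S,\rho]$ with $X\ge L\vee0$ on $[S,\rho)$ and $X_\rho\ge Y_\rho$ satisfies $X_S\ge Y_S$.
\item It has \emph{no negative bubble} if, for all stopping times $S\le\rho$, every subsolution $X$ on $[S,\rho]$ with $X\le U\wedge0$ on $[S,\rho)$ and $X_\rho\le Y_\rho$ satisfies $X_S\le Y_S$.
\end{itemize}
It is \emph{bubble-free} if both properties hold.
\end{definition}

The first property says that one cannot sell the contract for $Y_S$, set part of the proceeds aside, and use the rest to stay solvent, cover exercise and buy the contract back at time $\rho$. No moment is required of a solution. Since $Y$ determines $Z$, $V$ and $K^+-K^-$, we identify a solution with its first component.

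\begin{theorem}\label{main}
Assume \textup{(H1)--(H4)}. Then \eqref{DR} has a largest bubble-free solution $\oY$ and a smallest one $\uY$. They coincide, so that there is exactly one bubble-free solution, in each of the following cases:
\begin{enumerate}
\item[(a)] \textup{(H5)} holds;
\item[(b)] $L\ge0$, or $U\le0$;
\item[(c)] there is a solution $Y$ with $|Y|$ of class $\Dg$. In this case $Y=\oY=\uY$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:hyp}
(1) Among conditions on $(g,G,\phi)$, (H4) cannot be weakened. Indeed, suppose that the equation with driver $g+\phi$, lower barrier $G$, terminal value $G_T$ and no upper barrier has a solution. Then (H4) holds by Lemma \ref{lem:env}(a).

(2) Suppose that $g(t,1,0,0)\le0$, which corresponds to nonnegative interest rates, and that $\phi=0$. Then positive constants are $g$-supersolutions. Hence (H4) holds whenever $L^+$ and $U^-$ are bounded, whatever the law of $A_T$.

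(3) Suppose, as in \cite{EH}, that
\[
|f(t,x)-f(t,x')|\le\kappa_t|y-y'|+\theta_t|z-z'|+\varrho_t\|v-v'\|_\lambda,\qquad \|v\|_\lambda^2=\sum_k\lambda^kv_k^2,
\]
and that $\bar A=\int_0^\cdot\alpha^2dt$ is finite, where $\alpha^2=\kappa+\theta^2+\varrho^2>0$. Suppose also that each map $v_k\mapsto f+\lambda^kv_k$ is nondecreasing. This is the coordinatewise form of Royer's condition \cite{Royer}. (In \cite{EH} the lower bound is put on the sum of the coordinates, but positivity of the density used there requires it for each coordinate.) Then (H1) and the first part of (H2) hold with
\[
g(t,x)=\kappa_t|y|+\theta_t|z|+\max\Big\{\sum_k\lambda^k_tc_kv_k:\ c_k\ge-1,\ \|c\|_\lambda\le\varrho_t\Big\},
\]
as one sees from the gradients of mollifications of $f$. By It\^o's formula, for $\beta\ge2$,
\[
\E\Big[e^{-\beta\bar A_\nu}(\Gamma^\pi_\nu)^2+(\beta-2)\int_0^\nu e^{-\beta\bar A}(\Gamma^\pi)^2\,d\bar A\Big]\le1 .
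\]
By the Cauchy--Schwarz inequality, (H4) therefore holds if $\E[\sup e^{\beta\bar A}G^2+\int_0^Te^{\beta\bar A}\phi^2\alpha^{-2}dt]<\infty$ for some $\beta>2$. Likewise, $\E\sup e^{2\bar A}Y^2<\infty$ implies that $|Y|$ is of class $\Dg$. So the weighted solutions of \cite{EKH,EH} fall under case (c).

(4) Real RCLL barriers with $L<U$ on $[0,T)$ and $L_-<U_-$ on $(0,T]$ satisfy (H3). Let $J$ be constant until it leaves $(L,U)$, restart it from $(L+U)/2$, and so on, with $J_T=\xi$. The restarts cannot accumulate, since the left limits of the barriers are distinct.
\end{remark}

In the rest of the paper we assume (H1)--(H4), and fix a process $R$ as in Lemma \ref{lem:env}(c) for $G=L^+\vee U^-$. We shall use four elementary rules.
\begin{itemize}
\item[(R1)] If $X$ is a supersolution and $H$ is a $g$-supersolution, such as $qR$ with $q\ge0$, then $X+H$ is a supersolution. Moreover $R$ is a supersolution and $-R$ is a subsolution. This follows from (H2).
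\item[(R2)] A supersolution on $[S,\rho]$ may be continued by a supersolution that starts at time $\rho$ from a smaller or equal value. The difference is put into $C$.
\item[(R3)] Let $Y$ be a solution and $\eps>0$. If $Y\ge L+\eps R$ on $[S,\rho)$, then $Y_->L_-$ on $(S,\rho]$, so $Y$ is a subsolution on $[S,\rho]$. If $Y\le U-\eps R$ on $[S,\rho)$, then $Y$ is a supersolution on $[S,\rho]$.
\item[(R4)] The mirror data $(-f(t,-x),-U,-L)$ satisfy (H2)--(H4) with the same $g$, $\phi$ and $R$. The map $Y\mapsto-Y$ exchanges the solutions of the two problems, and exchanges positive and negative bubbles.
\end{itemize}

\subsection{A priori estimates and uniqueness}

\begin{lemma}\label{lem:apriori}
A solution without positive bubble satisfies $Y\le R$, and one without negative bubble satisfies $Y\ge-R$. A bubble-free solution satisfies $|Y_S|\le\Lambda^{G,\phi}(S)$ for all $S\in\T_0^T$.
\end{lemma}

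\begin{proof}
In Definition \ref{def:sol}, take $\rho=T$ and $X=\pm R$ or $X=\pm H$, with $H$ as in Lemma \ref{lem:env}(b).
\end{proof}

\begin{lemma}\label{lem:lin}
Let $X'$ be a subsolution and $X$ a supersolution on $[S,\rho]$. Suppose that $D=(X'-X)^+$ is of class $\Dg$. Then there is $\pi\in\Pi$ such that
\[
D_S\le\E^{\F_S}\big[\Gamma^\pi_{S,\rho}D_\rho\big].
\]
In particular, $X'_\rho\le X_\rho$ implies $X'\le X$ on $[S,\rho]$.
\end{lemma}

\begin{proof}
Take $\pi=\pi^\circ$ outside $(S,\rho]$. On $(S,\rho]$, choose $\pi$ so that
\[
\pi[\mathbf X'-\mathbf X]=g(\cdot,\mathbf X'-\mathbf X)\ge f(\cdot,\mathbf X')-f(\cdot,\mathbf X).
\]
By \eqref{prod}, the increments of $\Gamma^\pi(X'-X)$ on $[S,\rho]$ are those of a local martingale plus a nondecreasing process. Along a localizing sequence $\rho_j\in\T_S^\rho$, which equals $\rho$ for large $j$ a.s., we get $\Gamma^\pi_SD_S\le\E^{\F_S}[\Gamma^\pi_{\rho_j}D_{\rho_j}]$. Let $j\to\infty$ and divide by $\Gamma^\pi_S>0$. For the last assertion, replace $S$ by any element of $\T_S^\rho$.
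\end{proof}

Lemma \ref{lem:lin} is the usual route to uniqueness. Bubble-free solutions need not be of class $\Dg$, so we need a different argument.

\begin{proposition}\label{prop:uniq}
Under \textup{(H5)} there is at most one bubble-free solution.
\end{proposition}

\begin{proof}
Let $Y$ and $Y'$ be bubble-free. By symmetry it suffices to prove $Y\le Y'$.

\emph{Step 1: an exposed point.} Let $\mathcal K$ be the support of the image of $dt\otimes d\PP$ under $(Y/R,Y'/R)$. By Lemma \ref{lem:apriori}, it is a compact subset of $[-1,1]^2$. By right-continuity, a.s. $(Y_t/R_t,Y'_t/R_t)\in\mathcal K$ for all $t<T$. The function
\[
\Psi(p)=\max\{u-pu':(u,u')\in\mathcal K\}
\]
is convex and $1$-Lipschitz, and we must show that $\Psi(1)\le0$.

Suppose that $\Psi(1)=8\eps>0$, so that $\eps\le\frac14$. Choose $p\in I$ with $|p-1|\le\eps$ at which $\Psi$ is differentiable. Every maximizer for $\Psi(p)$ has $u'=-\Psi'(p)$, so there is only one, say $(u_*,u_*')$. We have $\Psi(p)\ge7\eps$ and $u_*-u'_*\ge6\eps$. Therefore
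\begin{equation}\label{dich}
u_*\ge3\eps\qquad\text{or}\qquad u'_*\le-3\eps .
\end{equation}
By compactness there is $\delta\in(0,\eps)$ such that every $(u,u')\in\mathcal K$ with $u-pu'\ge\Psi(p)-\delta$ satisfies $|u-u_*|\le\eps$ and $|u'-u'_*|\le\eps$.

\emph{Step 2: an interval spent near this point.} Put $q=\Psi(p)-\delta$, so that $q\ge6\eps\ge|1-p|$, and define
\[
X=pY'+qR,\qquad X'=\frac{Y-qR}{p}=Y'+\frac{Y-X}{p}.
\]
Since $(u_*,u_*')\in\mathcal K$, there is a deterministic $t_0<T$ with
\begin{equation}\label{contra}
\PP(Y_{t_0}>X_{t_0})>0 .
\end{equation}
Let $\rho=\inf\{t\ge t_0:Y_t\le X_t\}$. As $X_T=p\xi+qR_T\ge\xi$, we have $\rho\le T$, $Y_\rho\le X_\rho$ and $X'_\rho\le Y'_\rho$. On $[t_0,\rho)$, Step 1 gives
\begin{equation}\label{near}
0<Y-X\le\eps R,\quad Y\ge(u_*-\eps)R,\quad Y'\le(u'_*+\eps)R,\quad Y-Y'\ge4\eps R .
\end{equation}
Since $L\le Y'$ and $Y\le U$, the last inequality and (R3) show that $Y$ is a subsolution and $Y'$ is a supersolution on $[t_0,\rho]$. By (H2), (H5) and $q\ge|1-p|$,
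\[
f(t,px+q\mathbf R_t)\le pf(t,x)+q\big(g(t,\mathbf R_t)+\phi_t\big).
\]
With $x=\mathbf Y'_t$, this shows that $X$ is a supersolution on $[t_0,\rho]$. With $x=(\mathbf Y_t-q\mathbf R_t)/p$, it shows that $X'$ is a subsolution there.

\emph{Step 3: conclusion.} In the first case of \eqref{dich}, the bounds \eqref{near} give
\[
X\ge Y-\eps R\ge Y'\vee0\ge L\vee0\quad\text{on }[t_0,\rho).
\]
Since $Y$ has no positive bubble, $X_{t_0}\ge Y_{t_0}$. In the second case, using $p\ge\frac12$, we get
\[
X'\le Y'+2\eps R\le Y\wedge0\le U\wedge0\quad\text{on }[t_0,\rho).
\]
Since $Y'$ has no negative bubble, $X'_{t_0}\le Y'_{t_0}$, which again means $X_{t_0}\ge Y_{t_0}$. Both cases contradict \eqref{contra}.
\end{proof}

\subsection{Existence via Perron's method}

We first solve the equation up to suitable stopping times, using $R$ as a num\'eraire. We then show that the least cost of hedging is a bubble-free solution on $[0,T]$.

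\subsubsection{The local problem}
Write
\[
dR=R_-\Big(-r\,dt+\zeta\,dB+\sum_k\gamma^k\,dN^k\Big)
\]
with predictable coefficients. As $R>0$, we may take $\gamma^k>-1$. Set
\[
\hat\mu^k=\mu^k(1+|\gamma^k|),\qquad \hat\alpha^2=1+\kappa+|r|+\frac{\phi}{R_-}+(\theta+|\zeta|)^2+\sum_k\hat\mu^k,\qquad \hat A=\int_0^\cdot\hat\alpha^2\,dt .
\]
Then $\hat A_T<\infty$ a.s. The bounded semimartingale $\hat J=((J/R)\wedge1)\vee(-1)$ lies between $L/R$ and $U/R$. It can be written as $d\hat J=dF+Z^J\,dB+\sum_kV^{J,k}\,dN^k$, with $F$ predictable and of finite variation, $|\Delta F|\le2$ and $|V^{J,k}|\le2$. Let
\[
\tau_n=\inf\Big\{t:\hat A_t+\int_0^t|dF|\ge n\Big\}\wedge T .
\]
Almost surely, $\tau_n=T$ for all large $n$.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item[(a)] $\E\sup_{t\le\tau_n}\Gamma^\pi_tR_t<\infty$ for all $n$ and all $\pi\in\Pi$.
\item[(b)] Let $\eta$ be $\F_{\tau_n}$-measurable, with $|\eta|\le R_{\tau_n}$ and $L_{\tau_n}\le\eta\le U_{\tau_n}$. Then \eqref{DR}, with horizon $\tau_n$ and terminal value $\eta$, has a solution such that $|Y|\le R$.
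\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{lem:exp} to $\Gamma^\pi R$. Its coefficients are $a'=a-\sum_k\lambda^kc^k-r+b\cdot\zeta$, $b'=b+\zeta$ and $c'^k=c^k+(1+c^k)\gamma^k$. Each of $|a'|$, $|b'|^2$ and $\sum_k\lambda^k|c'^k|$ is at most $\hat\alpha^2$.

(b) \emph{Step 1: change of num\'eraire and of measure.} Put $h(t,x)=f(t,x)+\sum_k\lambda^k_tv_k$. Its slopes in $v_k$ lie in $[0,\mu^k]$. Define
\[
\hat h(t,x)=\frac1{R_{t-}}\,h\Big(t,R_{t-}y,\ R_{t-}(z+y\zeta_t),\ R_{t-}\big((1+\gamma^k_t)v_k+\gamma^k_ty\big)_{k}\Big)-r_ty+\zeta_t\cdot z .
\]
Suppose that
\begin{equation}\label{hat}
d\hat Y=-\hat h(t,\hat Y_-,\hat Z,\hat V)\,dt-d\hat K^++d\hat K^-+\hat Z\,dB+\sum_k\hat V^k\,dN^k
\end{equation}
with $\hat K^\pm$ predictable. Then integration by parts shows that $Y=R\hat Y$ has the dynamics \eqref{DR}(i), with $dK^\pm=R_-\,d\hat K^\pm$.

By Lemma \ref{lem:exp}, the stochastic exponential of $\sum_k\int_0^{\cdot\wedge\tau_n}(\hat\mu^k/\lambda^k-1)\,d\widetilde N^k$ is the density process of a probability $\hat\PP\sim\PP$. Under $\hat\PP$, the process $B$ is a Brownian motion, $N^k$ has intensity $\hat\mu^k$ on $[0,\tau_n]$, and the representation property persists \cite[Theorem III.5.24]{JS}. Thus \eqref{hat} is a reflected equation under $\hat\PP$ with driver $\hat f=\hat h-\sum_k\hat\mu^kv_k$. With $\|v\|^2_{\hat\mu}=\sum_k\hat\mu^kv_k^2$, we have
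\begin{equation}\label{hatlip}
|\hat f(t,0)|\le\hat\alpha^2,\qquad|\hat f(t,x)-\hat f(t,x')|\le\hat\alpha^2|y-y'|+\hat\alpha|z-z'|+\hat\alpha\|v-v'\|_{\hat\mu}.
\end{equation}
As barriers we take $(L/R)\vee(-2)$ and $(U/R)\wedge2$ before $\tau_n$, and $\eta/R_{\tau_n}$ at $\tau_n$. The process $\hat J$, reset to $\eta/R_{\tau_n}$ at $\tau_n$, lies between them. By the choice of $\tau_n$, it is a difference of bounded $\hat\PP$-supermartingales.

\emph{Step 2: a fixed point.} We use the classical construction of Bismut \cite{Bis}; see \cite[Section 3]{DQS}. Let two RCLL barriers have square integrable suprema and agree at the terminal time. If they enclose a difference of supermartingales with square integrable suprema, then the problem with zero driver has a square integrable solution. Up to a martingale, it is the difference of two coupled Snell envelopes. The construction uses only the Doob--Meyer decomposition and the representation property, so it applies under $\hat\PP$. Adding $\int_0^\cdot\psi\,dt$ to the barriers, it covers every driver process $\psi$ with $\hat\E(\int_0^{\tau_n}|\psi|\,dt)^2<\infty$.

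Consider the Banach space of predictable processes $x=(y,z,v)$ with finite norm
\[
\|x\|^2=\hat\E\int_0^{\tau_n}e^{7\hat A}\big(\hat\alpha^2y^2+|z|^2+\|v\|_{\hat\mu}^2\big)\,dt .
\]
Since $\hat A_{\tau_n}\le n$, the process $\psi=\hat f(\cdot,x)$ has the required integrability. Map $x$ to the corresponding triple $(\hat Y_-,\hat Z,\hat V)$. For two inputs, denote differences by $\delta$. The Skorokhod conditions give $\delta\hat Y_-\,d(\delta\hat K^+-\delta\hat K^-)\le0$. Apply It\^o's formula to $e^{7\hat A}|\delta\hat Y|^2$, and use $2\,\delta\hat Y\,\delta\psi\le6\hat\alpha^2|\delta\hat Y|^2+|\delta\psi|^2/(6\hat\alpha^2)$ and \eqref{hatlip}. We obtain
\[
\|(\delta\hat Y_-,\delta\hat Z,\delta\hat V)\|^2\le\frac16\,\hat\E\int_0^{\tau_n}e^{7\hat A}\frac{|\delta\psi|^2}{\hat\alpha^2}\,dt\le\frac12\|\delta x\|^2 .
\]
The map is therefore well defined and has a fixed point. Then $Y=R\hat Y$ is a solution on $[0,\tau_n]$ for the barriers $L\vee(-2R)$ and $U\wedge2R$. Condition \eqref{int} holds because $\int_0^{\tau_n}(\hat\mu^k|\hat V^k|+\mu^k|\gamma^k|)\,dt<\infty$.

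\emph{Step 3: the truncation is inactive.} Let $S\le\tau_n$ and $\eps>0$, and let $\rho\le\tau_n$ be the first time after $S$ at which $Y\le(1+\eps)R$. By (R3), $Y$ is a subsolution on $[S,\rho]$. Since $|Y|\le2R$, part (a) and Lemma \ref{lem:lin} give $Y_S\le(1+\eps)R_S$. Hence $Y\le R$, and symmetrically $Y\ge-R$. So $Y$ is also a solution for the barriers $L$ and $U$.
\end{proof}

\subsubsection{The general case}
A \emph{hedge from $S$} is a pair $(X,\sigma)$, where $\sigma\in\T_S^T$ and $X$ is an admissible supersolution on $[S,\sigma]$ with
\[
X\ge L\ \text{ on }[S,\sigma],\qquad X_\sigma\ge U_\sigma .
\]
Let $y(S)$ be the essential infimum of $X_S$ over all hedges from $S$.

\begin{lemma}\label{lem:hedge}
\begin{enumerate}
\item[(a)] Every hedge satisfies $X\ge-R$. Moreover $|y(S)|\le R_S$ and $L_S\le y(S)\le U_S$.
\item[(b)] For each $\eps>0$ there is a hedge from $S$ with $X_S\le y(S)+\eps R_S$.
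\item[(c)] If $(X,\sigma)$ is a hedge from $S$ and $\nu\in\T_0^T$, then $X_\nu\ge y(\nu)$ on $\{S\le\nu\le\sigma\}$. In particular, $y(S)=y(\nu)$ on $\{S=\nu\}$.
\item[(d)] Let $X$ be an admissible supersolution on $[S,\rho]$ with $X\ge L$ on $[S,\rho)$ and $X_\rho\ge y(\rho)$. Then $X_S\ge y(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $(-R-X)^+\le X^-$ and $-R_\sigma\le U_\sigma\le X_\sigma$, so Lemma \ref{lem:lin} gives $X\ge-R$. This yields the lower bounds for $y(S)$. For the upper bounds, take the hedge that is $(U_S,S)$ on $\{U_S\le R_S\}$ and $(R,T)$ elsewhere. It is admissible because $\E[\Gamma^\pi_SR_S]\le R_0$.

(b) There are hedges $(X^j,\sigma^j)$ with $\inf_jX^j_S=y(S)$. Let $E_j\in\F_S$ be the event that $j$ is the first index with $X^j_S\le y(S)+\eps R_S$, and put $(X,\sigma)=(X^j,\sigma^j)$ on $E_j$. Only admissibility needs proof. Let $E'_i=\bigcup_{j>i}E_j$. By (a), for $\nu\in\T_S^\sigma$,
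\[
\Gamma^\pi_\nu X_\nu^-\le\sum_{j\le i}\Gamma^\pi_{\nu\wedge\sigma^j}(X^j_{\nu\wedge\sigma^j})^-+\one_{E'_i}\Gamma^\pi_\nu R_\nu .
\]
The sum is uniformly integrable in $\nu$. By Lemma \ref{lem:env}(a), the last term has expectation at most $\E[\one_{E'_i}\Gamma^\pi_SR_S]$, which tends to $0$ as $i\to\infty$.

(c) The pair that is $(X,\sigma)$ on $\{S\le\nu\le\sigma\}$ and $(R,T)$ elsewhere is a hedge from $\nu$.

(d) Follow $X+\eps R$ until $\rho$, and then a hedge from $\rho$ given by (b). By (R1) and (R2), this is a hedge from $S$. Its initial value is at most $X_S+\eps R_S$.
\end{proof}

\begin{proposition}\label{prop:perron}
There is a bubble-free solution $\oY$ such that $\oY_S=y(S)$ for every $S\in\T_0^T$.
\end{proposition}

\begin{proof}
Let $Y^n$ be the solution on $[0,\tau_n]$ given by Lemma \ref{lem:local}(b) for $\eta=y(\tau_n)$. We claim that $Y^n_S=y(S)$ for $S\le\tau_n$. Fix $\eps>0$.

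Let $\rho=\inf\{t\in[S,\tau_n]:Y^n_t+\eps R_t\ge U_t\}\wedge\tau_n$. By (R3), (R1) and Lemma \ref{lem:local}(a), the process $Y^n+\eps R$ is an admissible supersolution on $[S,\rho]$. It dominates $L$. Its value at $\rho$ is at least $y(\rho)$, by Lemma \ref{lem:hedge}(a),(c). Hence $y(S)\le Y^n_S+\eps R_S$ by Lemma \ref{lem:hedge}(d).

Conversely, let $(X,\sigma)$ be a hedge from $S$. At time $\sigma\wedge\tau_n$ we have $Y^n\le X$, by $X_\sigma\ge U_\sigma$ and Lemma \ref{lem:hedge}(c). Let now $\rho\le\sigma\wedge\tau_n$ be the first time after $S$ at which $Y^n\le X+\eps R$. By (R3), $Y^n$ is a subsolution on $[S,\rho]$. Since $Y^n-X\le2R$, Lemmas \ref{lem:local}(a) and \ref{lem:lin} give $Y^n_S\le X_S+\eps R_S$. The claim follows.

Thus $Y^{n+1}=Y^n$ on $[0,\tau_n]$. As $\tau_n=T$ for large $n$, pasting along the intervals $(\tau_{n-1},\tau_n]$ gives a solution $\oY$ on $[0,T]$. By Lemma \ref{lem:hedge}(c), $\oY_S=y(S)$ for all $S$.

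By Lemma \ref{lem:hedge}(d), $\oY$ has no positive bubble. Indeed, a test process in Definition \ref{def:sol} is nonnegative before $\rho$ and at least $-R_\rho$ at $\rho$, so it is admissible.

Finally, let $X'$ be a subsolution on $[S,\rho]$ with $X'\le U\wedge0$ on $[S,\rho)$ and $X'_\rho\le\oY_\rho$. Let $(X,\sigma)$ be a hedge from $S$. Then $X'\le X$ at time $\sigma\wedge\rho$, and $(X'-X)^+\le X^-$ on $[S,\sigma\wedge\rho]$. Lemma \ref{lem:lin} gives $X'_S\le X_S$, and hence $X'_S\le\oY_S$. So $\oY$ has no negative bubble.
\end{proof}

\begin{proposition}\label{prop:max}
Every solution $Y$ without positive bubble satisfies $Y\le\oY$.
\end{proposition}

\begin{proof}
Let $(X^0,\sigma)$ be a hedge from $S$, let $\eps>0$, and put $X=X^0+\eps R$. Let $\rho\le\sigma$ be the first time after $S$ at which $Y\le X$, and put $D=(Y-X)^+$ on $[S,\rho]$. Then $D\le2R$ and $D_\rho=0$, and $Y$ is a subsolution on $[S,\rho]$. It suffices to prove that $D_S=0$.

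\emph{Step 1.} Let $G'=(D\wedge X^-)\one_{[S,\rho)}$, so that $G'\le2R$. Let $H$ be given by Lemma \ref{lem:env}(b) for $(G',0)$. Fix $\nu\in\T_S^\rho$, and let $\rho'\le\rho$ be the first time after $\nu$ at which $H\ge D$. On $[\nu,\rho')$ we have $D\wedge X^-\le H<D$, so $X^-\le H$. Thus $X+H$ is a supersolution that dominates $L\vee0$ on $[\nu,\rho')$ and dominates $Y$ at $\rho'$. Since $Y$ has no positive bubble,
\begin{equation}\label{stepA}
D_\nu\le H_\nu\le\esssup_{\pi\in\Pi,\ \nu'\in\T_\nu^\rho}\E^{\F_\nu}\big[\Gamma^\pi_{\nu,\nu'}G'_{\nu'}\big].
\end{equation}

\emph{Step 2.} Fix $\delta>0$. We construct a single $\pi\in\Pi$ and stopping times $S=\nu_0\le\nu_1\le\dots\le\rho$. Put $\pi=\pi^\circ$ on $[0,S]$. Suppose that $\pi$ is defined up to $\nu_{j-1}$, and let $\nu'_j=(\nu_{j-1}\vee\tau_j)\wedge\rho$. By Lemmas \ref{lem:env}(a) and \ref{lem:local}(a), $D$ is of class $\Dg$ on $[\nu_{j-1},\nu'_j]$. So Lemma \ref{lem:lin} extends $\pi$ up to $\nu_j'$ with
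\[
\E[\Gamma^\pi_{\nu_{j-1}}D_{\nu_{j-1}}]\le\E[\Gamma^\pi_{\nu'_j}D_{\nu'_j}].
\]
The family in \eqref{stepA} is directed upwards. We can therefore choose $\nu_j\in\T_{\nu'_j}^\rho$ and extend $\pi$ up to $\nu_j$ with
\[
\E[\Gamma^\pi_{\nu'_j}D_{\nu'_j}]\le\E[\Gamma^\pi_{\nu_j}G'_{\nu_j}]+2^{-j}\delta .
\]
Almost surely $\nu_j=\rho$ for large $j$. Putting $\pi=\pi^\circ$ after $\rho$ completes the definition of $\pi$.

Since $G'\le D$, induction gives $\E[\Gamma^{\pi^\circ}_SD_S]\le\E[\Gamma^\pi_{\nu_j}G'_{\nu_j}]+\delta$ for all $j$. The variables $\Gamma^\pi_{\nu_j}G'_{\nu_j}$ tend to $0$ a.s., and they are uniformly integrable because $G'\le X^-$. Hence $\E[\Gamma^{\pi^\circ}_SD_S]\le\delta$ for every $\delta>0$, and $D_S=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Propositions \ref{prop:perron} and \ref{prop:max}, $\oY$ is the largest bubble-free solution. Rule (R4) gives the smallest one. Case (a) is Proposition \ref{prop:uniq}.

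Let $Y$ be any solution with $Y^-$ of class $\Dg$, and let $\sigma$ be the first time after $S$ at which $Y+\eps R\ge U$. By (R3), $(Y+\eps R,\sigma)$ is a hedge from $S$. Hence $\oY\le Y$. If $L\ge0$, this applies to $Y=\uY$, and the case $U\le0$ follows from (R4). This proves (b). In case (c), the same argument and its mirror image give $\oY\le Y\le\uY$.
\end{proof}

\subsection{Two examples}
Take $m=d=1$ and $\lambda=1$, with infinite barriers before $T$. Let $Q$ be the three-dimensional Bessel process, $dQ=Q^{-1}dt+dB$ with $Q_0=1$. With $\Phi$ the standard normal distribution function, put
\[
w_t=Q_t\,\E^{\F_t}[1/Q_T]=2\Phi\big(Q_t/\sqrt{T-t}\big)-1 .
\]
Then $0<w\le1$, $w_0<1$ and $w_T=1$. By It\^o's formula, $dw=Z^w(dB+Q^{-1}dt)$ for a continuous process $Z^w$.

\begin{example}\label{ex1}
Let $\xi=1$ and $f=g=-z/Q_t$. The only deflator is the strict local martingale $1/Q$. All the bounded processes $w+\ell(1-w)$, $\ell\in\mathbb R$, are solutions. By Theorem \ref{main}(c), the bubble-free one is $w$. The constant solution $1$ has a positive bubble, although it is the solution obtained by truncating the coefficient $1/Q$.

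Now let $\xi=1$ and $f=g=|z|/Q_t$. Nonnegative supersolutions are supermartingales, so the constant solution $1$ has no positive bubble. Being positive, it has no negative bubble either. It is not of class $\Dg$, since $1/Q$ is a deflator. By Theorem \ref{main}(c), this equation has no solution of class $\Dg$ at all.
\end{example}

\begin{example}\label{ex2}
We show that (H1)--(H4) alone do not give uniqueness. Let $T_1$ be the first jump time of $N$, let $\vartheta_t=\int_0^tQ_s^{-2}ds$, and let $\chi(v)=(v\wedge1)\vee(-1)$. Put $\varsigma_t=-1$ if $\cos\vartheta_t\ge0$, and $\varsigma_t=1$ otherwise. Define
\begin{align*}
f(t,x)&=\one_{\{t\le T_1\}}\big(-Q_t^{-1}z+Q_t^{-2}|\cos\vartheta_t|\,\chi(v)-v\big),\\
g(t,x)&=\one_{\{t\le T_1\}}\big(-Q_t^{-1}z+Q_t^{-2}v^++v^-\big),\\
\xi&=\sin(\vartheta_T)\one_{\{T<T_1\}}+3\varsigma_{T_1}\one_{\{T_1\le T\}} .
\end{align*}
Conditions (H1)--(H4) hold with $\phi=0$ and $R=3$. For $|\ell|\le\frac12$, let
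\[
Y^\ell_t=\big(\sin\vartheta_t+\ell(1-w_t)\big)\one_{\{t<T_1\}}+3\varsigma_{T_1}\one_{\{T_1\le t\}} .
\]
Up to $T_1$, take $Z=-\ell Z^w$ and $V=3\varsigma-Y^\ell_-$. Then $\chi(V)=\varsigma$, so $f+V=-Q^{-1}Z-Q^{-2}\cos\vartheta$. It follows that each $Y^\ell$ is a solution, and these solutions are distinct.

Let $X$ be a supersolution on $[S,\rho]$, nonnegative before $\rho$, with $X_\rho\ge Y^\ell_\rho$. Let $\rho'$ be the first time after $S$ at which $X\ge Y^\ell$. On $[S,\rho')$ we have $Y^\ell>0$, so $\sin\vartheta>-\frac12$ on the part of this interval before $T_1$. Hence $\int_S^{\rho'}\one_{\{t\le T_1\}}\,d\vartheta_t\le2\pi$, and $A_{\rho'}-A_S\le4\pi+T$. By Lemma \ref{lem:exp}, the bounded process $(Y^\ell-X)^+$ is of class $\Dg$ on $[S,\rho']$. Lemma \ref{lem:lin} gives $X_S\ge Y^\ell_S$. The argument for negative bubbles is the same, so every $Y^\ell$ is bubble-free.
\end{example}

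\section{Comparison principle}\label{sec4}

The following theorem gives comparison and stability at once, with no bound or moment on $A_T$.

\begin{theorem}\label{thm:comp}
Let $(f^i,L^i,U^i)$, $i=1,2$, satisfy \textup{(H1)--(H4)} with the same modulus $g$. Let $G'\ge0$ be adapted and RCLL, and let $\psi\ge0$ be predictable. Suppose that $\|G',\psi\|_g<\infty$ and
\[
f^1\le f^2+\psi,\qquad L^1\le L^2+G',\qquad U^1\le U^2+G' .
\]
Then $\oY^1_S-\oY^2_S\le\Lambda^{G',\psi}(S)$ for all $S\in\T_0^T$, and
\[
\sup_{\pi\in\Pi,\ \nu\in\T_0^T}\E\big[\Gamma^\pi_\nu(\oY^1_\nu-\oY^2_\nu)^+\big]\le\|G',\psi\|_g .
\]
The same holds for $\uY^1-\uY^2$. In particular, if $f^1\le f^2$, $L^1\le L^2$ and $U^1\le U^2$, then $\oY^1\le\oY^2$ and $\uY^1\le\uY^2$.
\end{theorem}

\begin{proof}
Let $H$ be given by Lemma \ref{lem:env}(b) for $(G',\psi)$, and let $(X,\sigma)$ be a hedge for the second set of data. We have $H\ge G'\ge0$ and
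\[
f^1(\cdot,\mathbf X+\mathbf H)\le f^2(\cdot,\mathbf X)+g(\cdot,\mathbf H)+\psi .
\]
So $(X+H,\sigma)$ is a hedge for the first set of data, and $\oY^1\le\oY^2+H$ by Proposition \ref{prop:perron}. Both estimates now follow from Lemma \ref{lem:env}. For $\uY$, use (R4) and exchange the indices.
\end{proof}

\section{Applications}\label{sec5}

In this section we assume (H1)--(H4), but not (H5).

\subsection{American game options and the nonlinear evaluation $\Ef$}

Consider a complete, possibly imperfect, market in which the wealth processes with consumption are the $f$-supersolutions. For instance, distinct borrowing and lending rates lead to a driver that is the maximum of two linear forms \cite{EPQ}. Condition (H1) then asks that the rates, the squared market prices of risk and the nonnegative risk-adjusted intensities be integrable along each path. No equivalent martingale measure needs to exist.

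If the buyer of a game option exercises at $\tau$ and the seller cancels at $\sigma$, the payment is
\[
\mathcal I(\tau,\sigma)=L_\tau\one_{\{\tau\le\sigma\}}+U_\sigma\one_{\{\sigma<\tau\}} .
\]
A hedge is an admissible strategy, together with a cancellation time, that covers this payment. By Proposition \ref{prop:perron}, the seller's superhedging price at time $S$ is $\oY_S$. If $L\ge0$, admissibility is automatic, and the proof of Theorem \ref{main} shows that this price is the smallest of all solutions of \eqref{DR}.

We extend the $f$-evaluation in the same way.

\begin{definition}
For $S\le\rho$ and an $\F_\rho$-measurable $\eta$ with values in $[-\infty,+\infty]$, let
\[
\Ef_{S,\rho}(\eta)=\essinf\big\{X_S:\ X\text{ is an admissible supersolution on }[S,\rho],\ X_\rho\ge\eta\big\},
\]
with $\essinf\emptyset=+\infty$.
\end{definition}

This operator is nondecreasing. By (R1),
\begin{equation}\label{cash}
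\Ef_{S,\rho}(\eta+\eps R_\rho)\le\Ef_{S,\rho}(\eta)+\eps R_S,\qquad\eps\ge0 .
\end{equation}
If the BSDE with terminal value $\eta$ at $\rho$ has a solution $Y$ with $|Y|$ of class $\Dg$, then $\Ef_{S,\rho}(\eta)=Y_S$ by Lemma \ref{lem:lin}. So $\Ef$ extends the usual $f$-evaluation.

\begin{proposition}\label{prop:eval}
Let $|\eta|\le R_\rho$. Consider the \emph{stopped data}: the driver $f\one_{[0,\rho]}$, the modulus $g\one_{[0,\rho]}$, and barriers that are infinite before $\rho$ and equal to $\eta$ on $[\rho,T]$. Let $W$ be their largest bubble-free solution. Then $|W|\le R$ on $[0,\rho]$, and for $S\le\nu\le\rho$,
\[
\Ef_{S,\rho}(\eta)=W_S=\Ef_{S,\nu}\big(\Ef_{\nu,\rho}(\eta)\big).
\]
\end{proposition}

\begin{proof}
The stopped data satisfy (H1)--(H4) with $\phi\one_{[0,\rho]}$, $J=\eta\one_{[\rho,T]}$ and $R_{\cdot\wedge\rho}$. Their deflators are the original ones stopped at $\rho$. A hedge from $S$ for these data has $\sigma\ge\rho$, and it restricts to an admissible supersolution on $[S,\rho]$ with $X_\rho\ge\eta$. Conversely, such a supersolution is a hedge with $\sigma=\rho$. So the first equality is Proposition \ref{prop:perron}. The second follows from Lemma \ref{lem:hedge}(c),(d), and the bound from Lemma \ref{lem:hedge}(a).
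\end{proof}

\subsection{Generalized Dynkin game}

In \cite{DQS,EH}, comparison shows that $Y$ is an $\Ef$-submartingale until it approaches $L$. Here a subsolution need not be an $\Ef$-submartingale, as Example \ref{ex1} shows. We use instead the distance to the barrier to improve a crude bound in finitely many steps. The argument is a nonlinear relative of the one used by Maingueneau \cite{Mai} for $\eps$-optimal stopping times.

\begin{lemma}\label{lem:slide}
Let $S\le\rho$ and $\eps>0$.
\begin{enumerate}
\item[(a)] If $\oY\ge L+\eps R$ on $[S,\rho)$, then $\oY_S\le\Ef_{S,\rho}(\oY_\rho)$.
\item[(b)] If $\oY\le U-\eps R$ on $[S,\rho)$, then $\oY_S\ge\Ef_{S,\rho}(\oY_\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the process of Proposition \ref{prop:eval} for $\eta=\oY_\rho$. Then $|W-\oY|\le2R$ on $[S,\rho]$. For $q\ge0$, put $q'=(q-\eps)^+$.

(a) Suppose that $\oY\le W+qR$ on $[S,\rho]$. Let $\nu\in\T_S^\rho$, and let $X$ be an admissible supersolution on $[\nu,\rho]$ with $X_\rho\ge\oY_\rho$. Then $X\ge W$, so
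\[
X+q'R\ge\oY-\eps R\ge L\quad\text{on }[\nu,\rho).
\]
Lemma \ref{lem:hedge}(d) gives $\oY_\nu\le X_\nu+q'R_\nu$. Taking the essential infimum over $X$, we get $\oY\le W+q'R$ on $[S,\rho]$. Starting from $q=2$, we reach $q=0$ in finitely many steps.

(b) Suppose that $W\le\oY+qR$ on $[S,\rho]$. Let $(X,\sigma)$ be a hedge from $\nu\in\T_S^\rho$. On $\{\sigma<\rho\}$ we have
\[
X_\sigma\ge U_\sigma\ge\oY_\sigma+\eps R_\sigma\ge W_\sigma-q'R_\sigma .
\]
On $\{\rho\le\sigma\}$ we have $X_\rho\ge\oY_\rho=W_\rho$. Apply Lemma \ref{lem:hedge}(d), for the stopped data, to $X+q'R$ on $[\nu,\sigma\wedge\rho]$. This gives $W_\nu\le X_\nu+q'R_\nu$. Hence $W\le\oY+q'R$ on $[S,\rho]$, and we conclude as before.
\end{proof}

\begin{theorem}\label{thm:game}
Assume \textup{(H1)--(H4)}. For every $S\in\T_0^T$,
\[
\esssup_{\tau\in\T_S^T}\,\essinf_{\sigma\in\T_S^T}\,\Ef_{S,\tau\wedge\sigma}\big(\mathcal I(\tau,\sigma)\big)=\oY_S=\essinf_{\sigma\in\T_S^T}\,\esssup_{\tau\in\T_S^T}\,\Ef_{S,\tau\wedge\sigma}\big(\mathcal I(\tau,\sigma)\big).
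\]
Moreover, for $\eps>0$, let
\[
\tau^\eps=\inf\{t\ge S:\oY_t\le L_t+\eps R_t\},\qquad\sigma^\eps=\inf\{t\ge S:\oY_t\ge U_t-\eps R_t\}.
\]
Then, for all $\tau,\sigma\in\T_S^T$,
\begin{equation}\label{saddle}
\Ef_{S,\tau\wedge\sigma^\eps}\big(\mathcal I(\tau,\sigma^\eps)\big)-\eps R_S\le\oY_S\le\Ef_{S,\tau^\eps\wedge\sigma}\big(\mathcal I(\tau^\eps,\sigma)\big)+\eps R_S .
\end{equation}
\end{theorem}

\begin{proof}
Both times are at most $T$, and their defining inequalities hold at these times by right-continuity. For $\rho=\tau^\eps\wedge\sigma$ we therefore have $\oY_\rho\le\mathcal I(\tau^\eps,\sigma)+\eps R_\rho$. Lemma \ref{lem:slide}(a), monotonicity and \eqref{cash} give the right-hand inequality in \eqref{saddle}. For $\rho=\tau\wedge\sigma^\eps$ we have $\mathcal I(\tau,\sigma^\eps)\le\oY_\rho+\eps R_\rho$, and Lemma \ref{lem:slide}(b) gives the left-hand inequality in the same way.

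Letting $\eps\downarrow0$, we find that the upper value is at most $\oY_S$ and the lower value is at least $\oY_S$. The lower value never exceeds the upper one, so both are equal to $\oY_S$.
\end{proof}

\begin{remark}
Suppose that $|\oY|$ is of class $\Dg$ and that $K^\pm$ are continuous. Then $\oY$ is a subsolution on $[S,\tau^0]$ and an admissible supersolution on $[S,\sigma^0]$. By Lemma \ref{lem:lin}, \eqref{saddle} then holds with $\eps=0$, so $(\tau^0,\sigma^0)$ is a saddle point. In general an exact saddle point need not exist, even for $f=0$, a continuous lower barrier and no upper barrier: the American call on $1/Q$ has no optimal exercise time \cite[Section 2.4]{BKX}.
\end{remark}

\section{Perspective}

Three questions remain open. The first is to characterize the drivers for which the bubble-free solution is unique for all data, since (H5) is only shown to be sufficient. The second is to treat infinitely many jump sizes and general filtrations, which would require new versions of Lemmas \ref{lem:env} and \ref{lem:local}. The third is to find a convergent numerical scheme. By Example \ref{ex1}, truncating the coefficients can select a solution with a bubble.

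\end{document}
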